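# The Exact Price of Mean Shifts in High-Dimensional PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean shifts can scatter a principal component over many sample eigenvectors. We determine how much of it can be recovered when the dimension $d$ is proportional to the sample size $n$. The data are Gaussian with an unknown covariance consisting of spikes and a general bulk. They are shifted by a finite mixture with arbitrary means and weights, and a fraction $\epsilon<1$ of the samples may be shifted without any restriction. We prove that the minimax squared overlap with the true component is a convex envelope of the overlap curve of uncontaminated PCA. For a spike $1+\ell$ over a white bulk and $\gamma=\lim d/((1-\epsilon)n)$, it is

$$
\frac{(1-\gamma/\ell^2)_+}{1+\gamma/\ell}\quad\text{if }\gamma\ge1,\qquad\qquad \Big(1-\frac{\sqrt\gamma}{\ell}\Big)_+\quad\text{if }\gamma\le1 .
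$$

A finite mixture therefore never moves the recovery threshold, and for a white bulk it costs accuracy exactly when $\gamma<1$. The optimal estimator needs no model parameters. It runs in polynomial time if $\epsilon=0$ or the bulk is white.

## 1 Introduction

Data pooled from several sources have principal components of two kinds. Some come from the common covariance, and others come from differences between the means. Li, Li and Yao (2026) showed that the two kinds decouple when the means point in independent random directions. Their Mean-Shift PCA then adds a knockoff mean and keeps the sample eigenvectors whose eigenvalues stay in place.

A batch effect, however, need not be orthogonal to the signal. When it is not, a true component is divided among several sample eigenvectors, and part of it may fall into the bulk. Choosing among sample eigenvectors no longer suffices. We find the best accuracy that any method can guarantee in this situation, and an estimator that attains it.

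**Problem Formulation.** We observe

$$
\widetilde X=X+A\in\mathbb R^{d\times n},\qquad d/n\to c\in(0,\infty),
$$

where the columns $x_j$ of $X$ are i.i.d. $\mathcal N(0,\Sigma)$. Fix $k\ge1$ and $\epsilon\in[0,1)$. The deterministic shift matrix $A=[a_1,\dots,a_n]$ lies in

$$
\mathcal A_n(k,\epsilon)=\{A:\text{ apart from at most }\epsilon n\text{ columns, the }a_j\text{ take at most }k\text{ values}\}.
$$

Directions, magnitudes, separations and weights are unrestricted. The case $\epsilon=0$ is a finite mean-shift mixture. The case $k=1$ is the mean-shift contamination model of robust statistics. Shifts independent of $X$ are covered by conditioning.

Write $\Sigma=ODO^\top$ with $D$ diagonal and decreasing, and let $u_i$ be the $i$-th column of the orthogonal matrix $O$. The minimax overlap is

$$
\mathcal M_{n,i}(k,\epsilon)=\sup_{\hat u}\ \inf_{O,\ A\in\mathcal A_n(k,\epsilon)}\mathbb E\langle\hat u,u_i\rangle^2,
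$$

where $\hat u$ ranges over all possibly randomized unit-vector estimators. Throughout, $\gamma=c/(1-\epsilon)$.

*Remark 1.1.* Gaussianity cannot be replaced by moment conditions. If $Z$ is uniform on $[-\sqrt3,\sqrt3]$, then $2Z$ has the law of $Z\pm\sqrt3$ with a fair sign. So for every $j\le q$, the vector $(2Z_1,\dots,2Z_q,Z_{q+1},\dots,Z_d)$ is a finite mean-shift mixture with a single covariance spike on coordinate $j$. No estimator then guarantees an overlap above $1/q$.

**Contribution.**

- **Exact minimax overlap.** For a general bulk we compute the limit of $\mathcal M_{n,i}(k,\epsilon)$ as $n\to\infty$ and then $k\to\infty$. We obtain the sharp recovery threshold for every fixed $k$. For a white bulk with $\gamma\ge1$, we obtain the exact overlap for every fixed $k$.
- **An adaptive optimal estimator.** It consistently estimates all supercritical spikes and attains the envelope for all their eigenvectors simultaneously, even when the clusters cannot be separated.

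**Paper Organization.** Section 2 describes the estimator and Section 3 states the theorems. Section 4 explains the least favorable mixture, and Section 5 discusses limitations. The proofs are in Appendices A and B, with supporting tools in Appendix C.

### 1.1 Related Work

**Uncontaminated PCA.** The phase transition is due to Baik, Ben Arous and Péché (2005), and the overlap formula to Paul (2007). See Yao, Zheng and Bai (2015) for a general bulk, and Perry et al. (2018) for optimality of the threshold.

**Mean Spikes and Covariance Spikes.** Li, Li and Yao (2026) allow non-Gaussian data but require random mean directions, and they do not study optimality. Liu et al. (2025) relate the spikes of $X+A$ to $\Sigma+AA^\top/n$ for $A$ of rank $O(n^{1/3})$. Our Lemma A.1 is a version of that principle for rank $o(n)$ and arbitrary norm.

Liu, Yu, Zhao and Zhou (2026) allow means that are not orthogonal to the factors. Like us, they split the sample and project on a leading eigenspace, but their spikes and cluster separations must diverge polynomially. Bui (2026) gives minimax rates for mixtures with an unknown common covariance. Our concern is the exact constant for bounded spikes, where consistent eigenvector estimation is impossible.

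**Mean-Shift Contamination.** Estimating a null variance from high frequencies of the characteristic function goes back to Jin and Cai (2007); see also Kotekal and Gao (2025). Derivatives of the log characteristic function appear in Goyal, Vempala and Xiao (2014). Diakonikolas et al. (2025) estimate a multivariate mean by iterated dimension reduction, and Lemma A.6 adapts their idea. These works do not give sharp thresholds or overlaps for PCA.

## 2 Methodology

**Locate the Component inside the Leading Eigenspace.** Let $\Pi$ project on the top $K$ sample eigenvectors. Shifts add a positive semidefinite matrix to the second moment, and this forces $\|\Pi u_i\|$ to remain large. The task is then to find the direction of $\Pi u_i$.

We do so by estimating $\Pi h(\Sigma)\Pi$ for a narrow bump function $h$. If the bump covers only the $i$-th eigenvalue of $\Sigma$, this matrix is a multiple of $\Pi u_iu_i^\top\Pi$. A vanishing fraction of the sample suffices for this step.

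---

**Algorithm 1: Deconvolved PCA**

**Input:** $\widetilde X$, a dimension $K$, an accuracy $\delta$ and a degree $p$.

1. **Screening.** Draw a list $\mathcal L$ of $\lceil\log n\rceil$ independent uniform indices, and draw $\theta$ uniformly from $[n^{0.6},2n^{0.6}]$. For $l\in\mathcal L$ put
$$N_l=\Big\{j:\ \|\tilde x_j-\tilde x_l\|^2-\min_{i\ne i'}\|\tilde x_i-\tilde x_{i'}\|^2\le\theta\Big\}.$$
Let $T$ be the union of the $N_l$ with $|N_l|\ge\sqrt n$.
2. **Splitting.** Independently put each index of $T$ in $T_0$ with probability $1-\delta$, or in batch $T_q$ with probability $\delta/p$, for $q=1,\dots,p$.
3. **PCA.** Let $\mathcal V$ be the top-$K$ left singular subspace of $\widetilde X_{T_0}$. Set $\mathcal V'=\mathcal V$ unless the reduction below is used. Denote the two projections by $\Pi$ and $\Pi'$. Let $\mathcal N$ be a $1/4$-net of the unit sphere of $\mathcal V'$, of size $e^{O(\dim\mathcal V')}$.
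4. **Moments.** For each $z\in\mathcal N$ compute $v_0=z$ and $v_q=\mathcal G_q(v_{q-1})$, where $\mathcal G_q$ is the map (1) built from batch $T_q$.
5. **Spectral fit.** For $s\in\delta\mathbb Z\cap[0,1/\delta]$, let $\sum_{q=0}^p c_{sq}x^q$ approximate $h_s(x)=(1-|x-s|/\delta)_+$ within $\delta/8$ on $[0,1/\delta]$. Let $\widehat M_s$ be a symmetric operator $M$ on $\mathcal V'$ minimizing
$$\max_{z\in\mathcal N}\Big|z^\top Mz-\sum_qc_{sq}\langle z,v_q(z)\rangle\Big|.$$
6. **Scan.** Traverse the grid downwards. Whenever $\lambda_{\max}(\widehat M_s)>\sqrt\delta$, output $s$ and a top eigenvector of $\widehat M_s$ as the next pair $(\hat\lambda_i,\hat u_i)$, and resume at $s-2\delta$.

---

**Multiplying by the Unknown Covariance.** Take a batch of $m$ samples, a base frequency $t_0$, and $Q=\lceil2/\delta\rceil$. For a unit vector $v$ define

$$
\hat\phi(t)=\frac1m\sum_je^{\mathrm it\langle v,\tilde x_j\rangle},\qquad
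\widehat\Phi(t)=\frac1m\sum_j(I-\Pi)\tilde x_j\,e^{\mathrm it\langle v,\tilde x_j\rangle}.
$$

Let $\hat t$ minimize $-2t^{-2}\log|\hat\phi(t)|$ over $\{t_0,2t_0,\dots,Qt_0\}$, and call the minimum $\hat\sigma^2(v)$. Extend $\hat\sigma^2$ to $\mathbb R^d$ by homogeneity of degree two. Let $b(v)$ be a vector $b\in\mathcal V'$ minimizing

$$
\max_{z\in\mathcal N}\big|\langle z,b\rangle-\tfrac14\big(\hat\sigma^2(v+z)-\hat\sigma^2(v-z)\big)\big|.
$$

Set

$$
\mathcal G(v)=\operatorname{Re}\frac{\widehat\Phi(\hat t)}{\mathrm i\hat t\,\hat\phi(\hat t)}+(\Pi-\Pi')v+b(v),\tag{1}
$$

and extend $\mathcal G$ by positive homogeneity. The error $\mathcal G(v)-\Sigma v$ need not be small in norm. It is small in any fixed direction, which suffices to estimate $z^\top\Sigma^qz$ from independent batches.

**Reduction for a White Bulk.** If all bulk eigenvalues equal one, the search space can be made small. Before screening, reserve $\lceil\log n\rceil$ groups of $\lceil n^{0.99}\rceil$ random pairs of samples, all disjoint. Fix a smooth $\omega_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$.

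Start from $\mathcal V$. While the current subspace has dimension $J>\log n$, take a fresh group and project each $(\tilde x-\tilde x')/\sqrt2$ on that subspace to get $\xi\in\mathbb R^J$. Let $\widehat W$ be the average of

$$
\omega(\xi)^2(\xi\xi^\top-I),\qquad \omega(\xi)=\omega_0\big((\|\xi\|^2-J)/J^{0.6}\big),
$$

and pass to the span of its top $\lfloor J^{0.95}\rfloor$ eigenvectors. The final subspace is $\mathcal V'$.

**Parameter Selection.** Take $K=\lfloor n^{0.8}\rfloor$. If $\epsilon=0$, one may instead take $K=\lceil\log n\rceil$. The degree $p$ and the base frequencies depend only on $\delta$ and are fixed in Proposition A.4. Let $\delta=\delta_n\to0$ so slowly that $p/\delta^2\le\log n$ and $n\ge n_0(\delta)$, with $n_0$ from that proposition. This sequence does not depend on the model.

**Time Complexity.** All fits are linear programs, so the cost is $e^{O(\dim\mathcal V')}\operatorname{poly}(n)$. With the choices above, this is polynomial if $\epsilon=0$ or the bulk is white. In the remaining case it is $\exp(O(n^{0.8}))$.

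## 3 Theoretical Results

**Assumption 3.1.** $D=\operatorname{diag}(\lambda_1,\dots,\lambda_r,\tau_{r+1},\dots,\tau_d)$, with $r$ and $\lambda_1>\dots>\lambda_r>\tau_+$ fixed. The empirical distribution of the $\tau_j$ converges weakly to $H$, with $\tau_{r+1}\to\tau_+=\max\operatorname{supp}H$ and $\tau_d\to\tau_->0$. Finally,

$$\lim_{s\downarrow\tau_+}c\int \frac{t^2}{(s-t)^{2}}\,dH(t)>1.$$

The last condition says that the upper edge is regular. It holds, for example, if $H$ has an atom at $\tau_+$ or a density bounded below near $\tau_+$.

**Notation.** For an aspect ratio $y\ge c$ let

$$
\psi_y(s)=s+ys\int\frac{t}{s-t}\,dH(t),
$$

and let $s_y$ be the unique zero of $\psi_y'$ in $(\tau_+,\infty)$. The limiting squared overlap of uncontaminated PCA at a spike $s$ is $f_y(s)=0$ for $s\le s_y$, and

$$
f_y(s)=\frac{s\psi_y'(s)}{\psi_y(s)}=\frac{1-y\int t^2(s-t)^{-2}dH(t)}{1+y\int t(s-t)^{-1}dH(t)}\qquad(s>s_y).
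$$

Set $f_y(\infty)=1$. This function is continuous in $s$ and nonincreasing in $y$.

### 3.1 Spiked Covariance Model with a White Bulk

**Theorem 3.2.** Suppose all $\tau_j=1$ and $\lambda_i=1+\ell$.

1. If $\gamma\ge1$, then for every $k\ge1$,
$$\lim_{n\to\infty}\mathcal M_{n,i}(k,\epsilon)=\frac{(1-\gamma/\ell^2)_+}{1+\gamma/\ell}.$$
2. If $\gamma<1$, then
$$\lim_{k\to\infty}\liminf_{n\to\infty}\mathcal M_{n,i}(k,\epsilon)=\lim_{k\to\infty}\limsup_{n\to\infty}\mathcal M_{n,i}(k,\epsilon)=\Big(1-\frac{\sqrt\gamma}\ell\Big)_+.$$

In both cases, for every $k$, Algorithm 1 asymptotically guarantees the stated overlap in polynomial time.

For $k=1$, part 1 says that the estimator matches PCA run by an oracle on the $(1-\epsilon)n$ clean samples. This holds even when most samples are outliers.

### 3.2 General Covariance

**Definition 3.3.** Let $\varphi(t)=f_\gamma(\tau_-+1/t)$ for $t\ge0$, and let $\check\varphi$ be its greatest convex minorant. Define

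$$
g_\gamma(\lambda)=\check\varphi\big(1/(\lambda-\tau_-)\big).
$$

The continuous function $\varphi$ is positive exactly on $[0,t_*)$, where $t_*=1/(s_\gamma-\tau_-)$. Hence $\check\varphi$ is nonincreasing and vanishes on $[t_*,\infty)$. At $t<t_*$ it equals an average of $\varphi$ over at most two points of $[0,t_*]$ with mean $t$. In particular, $g_\gamma(\lambda)>0$ if and only if $\lambda>s_\gamma$.

**Theorem 3.4 (Recovery).** Under Assumption 3.1, let $\lambda_i>s_\gamma$. For every $k$ and every $\eta>0$, Algorithm 1 satisfies

$$
\inf_{O,\ A\in\mathcal A_n(k,\epsilon)}\mathbb P\Big(|\hat\lambda_i-\lambda_i|\le\eta,\ \ \langle\hat u_i,u_i\rangle^2\ge g_\gamma(\lambda_i)-\eta\Big)\to1 .
$$

**Theorem 3.5 (Optimality).** Under Assumption 3.1, for every $i\le r$,

$$
\limsup_{n\to\infty}\mathcal M_{n,i}(k,\epsilon)\le f_\gamma(\lambda_i)\quad\text{for all }k,
\qquad
\lim_{k\to\infty}\limsup_{n\to\infty}\mathcal M_{n,i}(k,\epsilon)\le g_\gamma(\lambda_i).
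$$

Together, these theorems show that **$g_\gamma(\lambda_i)$ is the exact minimax overlap** as $k\to\infty$. For each fixed $k$, a positive overlap can be guaranteed if and only if $\lambda_i>s_\gamma$. Theorem 3.5 applies even to estimators that know $D$.

*Proof of Theorem 3.2.* Here $\varphi(t)=(1-\gamma t^2)_+/(1+\gamma t)$, to be evaluated at $t=1/\ell$. On $[0,\gamma^{-1/2})$,

$$
\varphi''(t)=\frac{2\gamma(\gamma-1)}{(1+\gamma t)^3}.
$$

For $\gamma\ge1$ the function $\varphi$ is convex, so $g_\gamma=f_\gamma$. For $\gamma<1$ it is concave on this interval, so $\check\varphi(t)=(1-\sqrt\gamma\,t)_+$. Apply Theorems 3.4 and 3.5. ∎

## 4 Example

Take $\Sigma=I+\ell uu^\top$ and write $u=\cos\alpha\,e_1+\sin\alpha\,e_2$ with $e_1,e_2$ orthonormal. Place many closely spaced means along a long segment in direction $e_1$. This reveals $e_1$ but masks the scores along it. What remains is a spike of strength $\ell\sin^2\alpha$ along $e_2$.

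For $\gamma<1$ the least favorable choice is $\ell\sin^2\alpha=\sqrt\gamma$. It puts the remaining spike exactly at the threshold, leaving overlap $\cos^2\alpha=1-\sqrt\gamma/\ell$. For $\gamma\ge1$, revealing $e_1$ always helps at least as much as the masking hurts.

The table evaluates the formulas at $\ell=2\sqrt\gamma$.

| $\gamma$ | 0.01 | 0.1 | 0.5 | 1 | 4 |
|---|---|---|---|---|---|
| Uncontaminated PCA, $f_\gamma$ | 0.714 | 0.648 | 0.554 | 0.500 | 0.375 |
| Minimax under shifts, $g_\gamma$ | 0.500 | 0.500 | 0.500 | 0.500 | 0.375 |

## 5 Conclusion

Mean shifts have two effects on the best possible PCA. Unrestricted shifts cost the samples they touch, changing $c$ to $\gamma$. A finite mixture replaces the overlap curve by its convex envelope and leaves the threshold unchanged.

The results are asymptotic. The proof lets $\delta_n$ decrease extremely slowly, and we make no claim about moderate sample sizes. Two questions remain open: the exact value for fixed $k$ when $g_\gamma<f_\gamma$, and polynomial running time when $\epsilon>0$ and the bulk is not white.

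## References

- Bai, Z. D. and Silverstein, J. W. (1998). No eigenvalues outside the support of the limiting spectral distribution of large-dimensional sample covariance matrices. *Ann. Probab.* 26.
- Baik, J., Ben Arous, G. and Péché, S. (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.* 33.
- Bui, Q. D. (2026). Sharp dimension-dependent rates for Gaussian mixtures with an unknown common covariance. arXiv:2611.36146.
- Couillet, R. and Liao, Z. (2022). *Random Matrix Methods for Machine Learning.* Cambridge.
- Diakonikolas, I., Iakovidis, G., Kane, D. M. and Pittas, T. (2025). Efficient multivariate robust mean estimation under mean-shift contamination. arXiv:2502.14772.
- Goyal, N., Vempala, S. and Xiao, Y. (2014). Fourier PCA and robust tensor decomposition. *STOC.*
- Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *JASA* 102.
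- Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory.*
- Li, M., Li, Z. and Yao, J. (2026). Mean-Shift PCA by knockoff mean. arXiv:2605.25460.
- Liu, X., Liu, Y., Pan, G., Zhang, L. and Zhang, Z. (2025). Asymptotic limits of spiked eigenvalues and eigenvectors of signal-plus-noise matrices with weak signals and heteroskedastic noise. *Bernoulli* 31.
- Liu, Y., Yu, L., Zhao, P. and Zhou, W. (2026). High-dimensional factor and clustering analysis via projected and truncated sample covariance matrix. arXiv:2612.07692.
- Paul, D. (2007). Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica* 17.
- Perry, A., Wein, A. S., Bandeira, A. S. and Moitra, A. (2018). Optimality and sub-optimality of PCA I. *Ann. Statist.* 46.
- Silverstein, J. W. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54.
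- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Yao, J., Zheng, S. and Bai, Z. (2015). *Large Sample Covariance Matrices and High-Dimensional Data Analysis.* Cambridge.

## A Proof of Theorem 3.4

We write "w.h.p." for probability $1-o(1)$ and "w.o.p." for probability $1-e^{-\Omega(n)}$. The $j$-th singular value is $\sigma_j$. The spectral measure of a unit vector $e$ under a symmetric matrix $S$ is the measure $\nu$ with $\int h\,d\nu=e^\top h(S)e$. The objects $\underline m$, $F_y$, $b_y$ and $\rho_s$ are defined in Appendix C.

### A.1 The leading eigenspace

**Lemma A.1.** Let $X$ have $N$ columns, with $d/N\to y\ge c$. Let $A$ be deterministic with $\sigma_{k_n}(A)=o(\sqrt n)$ for some $k_n=o(n)$. Put

$$S=\Sigma+AA^\top/N,\qquad \widehat S=(X+A)(X+A)^\top/N.$$

Suppose the spectral measure of a deterministic unit vector $e$ under $S$ converges weakly on $[0,\infty]$ to $\nu$. Then for $h\in C[0,\infty]$ and $\eta>0$, w.o.p.

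$$\Big|e^\top h(\widehat S)e-\iint h\,d\rho_s\,d\nu(s)\Big|\le\eta .$$

*Proof.* Constants and the functions $t\mapsto1/(t+x)$, $x>0$, span a dense subspace of $C[0,\infty]$. So it suffices to treat one $x$. Write $\underline m=\underline m(-x)$.

For $B\succeq xI$, the map $Y\mapsto R=(YY^\top+B)^{-1}$ is $2x^{-3/2}$-Lipschitz in operator norm, because $\|R\|\le x^{-1}$ and $\|RY\|\le x^{-1/2}$. We may therefore truncate $A$ to rank at most $k_n$. By right orthogonal invariance of $X$, we may then assume $A=[\sqrt NM,\,0]$ and $X=[X_1,X_2]$, where $M$ and $X_1$ have $k_n$ columns.

Let $G=(X_2X_2^\top/N+xI)^{-1}$ and $\bar G=x^{-1}(I+\underline m\Sigma)^{-1}$. Consider the quadratic forms

$$
q(w,\alpha)=\Big(w-\frac{X_1\alpha}{\sqrt N}\Big)^{\!\top}G\Big(w-\frac{X_1\alpha}{\sqrt N}\Big)+\|\alpha\|^2,\qquad
\bar q(w,\alpha)=w^\top\bar Gw+\frac{\|\alpha\|^2}{x\underline m}.
$$

For a fixed unit vector $(w,\alpha)$ we have $|q-\bar q|\le\eta$ w.o.p., uniformly in that vector. To see this, condition on $G$. Gaussian and chi-square tails place $q$ near

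$$w^\top Gw+(1+N^{-1}\operatorname{tr}\Sigma G)\|\alpha\|^2.$$

Both functions of $G$ here are $O(n^{-1/2})$-Lipschitz in the underlying standard Gaussian entries. Fact C.1(c) and Gaussian concentration thus let us replace $G$ by $\bar G$. Finally, (8) gives $1+N^{-1}\operatorname{tr}\Sigma\bar G\to1/(x\underline m)$.

The space $\operatorname{span}(e,\operatorname{range}M)\times\mathbb R^{k_n}$ has dimension $o(n)$, and $\bar q$ is bounded below on its unit sphere. A $1/4$-net therefore gives $q=(1+O(\eta))\bar q$ on the whole space, w.o.p. Put $w=e-M\alpha$ and minimize over $\alpha$, using

$$
\min_\alpha\big\{(e-Y\alpha)^\top G(e-Y\alpha)+\beta\|\alpha\|^2\big\}=e^\top(G^{-1}+YY^\top/\beta)^{-1}e .
$$

The result is

$$e^\top(\widehat S+xI)^{-1}e=(1+O(\eta))\,x^{-1}e^\top(I+\underline mS)^{-1}e.$$

Since $\eta$ is arbitrary, (9) proves the claim. ∎

**Proposition A.2.** Let $X$ have $N$ columns, with $(1-\epsilon-o(1))n\le N\le n$. Suppose $K\to\infty$, $K=o(n)$ and $\sigma_{\lfloor K/2\rfloor}(A)=o(\sqrt n)$. Let $\Pi$ project on the top $K$ eigenvectors of $\widehat S$. For each $\eta>0$ and all large $n$, with probability at least $1-e^{-n^{0.99}}$,

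$$\|\Pi u_i\|^2\ge g_\gamma(\lambda_i)-\eta\quad(i\le r),\qquad\|(I-\Pi)A\|\le C\sqrt n,$$

where $C$ does not depend on $A$.

*Proof.* Fix $i$. By compactness, it suffices to prove the bounds w.o.p. along subsequences on which $d/N\to y\in[c,\gamma]$ and the spectral measure of $u_i$ under $S$ converges to some $\nu$ on $[\tau_-,\infty]$.

For $\tau<\tau_-$ and large $n$ we have $S-\tau I\succeq\Sigma-\tau I\succ0$. Hence $u_i^\top(S-\tau I)^{-1}u_i\le1/(\lambda_i-\tau)$. Letting $n\to\infty$ and then $\tau\uparrow\tau_-$ gives

$$
\int\frac{d\nu(s)}{s-\tau_-}\le\frac1{\lambda_i-\tau_-}.\tag{2}
$$

Weyl's inequality gives $\sigma_K(X+A)\le\sigma_{\lfloor K/2\rfloor}(A)+\sigma_{r+1}(X)$. By Fact C.1(b) and Gaussian concentration, the $K$-th eigenvalue of $\widehat S$ is at most $b_y+\eta'$ w.o.p., for any $\eta'>0$. This proves the second bound, since $\|(I-\Pi)A\|\le\sigma_K(X+A)+\|X\|$.

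It also gives $\Pi\succeq h(\widehat S)$ for any continuous $h:[0,\infty]\to[0,1]$ vanishing on $[0,b_y+\eta']$. Take $h=1$ on $[b_y+2\eta',\infty]$ and $\eta'$ small. Lemmas A.1 and C.2 yield $\|\Pi u_i\|^2\ge\int f_y\,d\nu-\eta$ w.o.p. By Jensen's inequality and (2),

$$
\int f_y\,d\nu\ \ge\int\check\varphi\Big(\frac1{s-\tau_-}\Big)d\nu(s)\ \ge\ \check\varphi\Big(\int\frac{d\nu(s)}{s-\tau_-}\Big)\ \ge\ g_\gamma(\lambda_i).\qquad∎
$$

### A.2 Deconvolution

In this subsection $\delta$ is fixed and $\mathcal V'\subset\mathcal V$ are deterministic. We use the following conditions.

- **(H1)** $\|\Sigma\|\le1/\delta$, $d\le n/\delta$ and $\dim\mathcal V\le n^{0.8}$.
- **(H2)** Each batch has between $\delta^2n/p$ and $n$ samples, and at least a fraction $\delta$ of its shifts coincide.
- **(H3)** $\|(I-\Pi)A_{T_q}\|\le\sqrt n/\delta$ for each batch.
- **(H4)** $\|(\Pi-\Pi')(\Sigma-I)\|\le(\log n)^{-0.01}$.

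**Lemma A.3.** Assume (H1)–(H4). For every $\eta>0$ there are $t_0$ and $C$ such that, for any deterministic unit vectors $v,w$, w.o.p.

$$\|\mathcal G(v)\|\le C,\qquad|\langle w,\mathcal G(v)-\Sigma v\rangle|\le\eta .$$

All constants, including those in the probability bound, depend only on $\delta,p,\eta$.

*Proof.* Put $\sigma^2=v^\top\Sigma v$ and $\chi(t)=m^{-1}\sum_je^{\mathrm it\langle v,a_j\rangle}$. Then $\phi(t):=\mathbb E\hat\phi(t)=e^{-t^2\sigma^2/2}\chi(t)$.

*The frequency.* If $a_*$ is the repeated shift in (H2), then

$$
\delta\le\frac1m\sum_j\Big|\frac1Q\sum_{q=1}^Qe^{\mathrm iqt_0\langle v,a_j-a_*\rangle}\Big|^2\le\frac1Q+\max_{1\le q\le Q}|\chi(qt_0)| .
$$

So $|\chi|\ge\delta/2$ at some grid point. Let $\hat\chi(t)=e^{t^2\sigma^2/2}\hat\phi(t)$. By Hoeffding's inequality, w.o.p. $|\hat\chi-\chi|\le\delta/4$ on the grid. The frequency $\hat t$ maximizes $t^{-2}\log|\hat\chi(t)|$, so this maximum lies between $t_0^{-2}\log(\delta/4)$ and $t_0^{-2}\log2$. Therefore

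$$
|\hat\chi(\hat t)|\ge\kappa_0:=(\delta/4)^{Q^2},\qquad|\hat\sigma^2(v)-\sigma^2|\le\eta_0:=2t_0^{-2}\log(4/\delta).\tag{3}
$$

Note that $\kappa_0$ does not depend on $t_0$.

*The part inside $\mathcal V$.* Apply (3) in the $e^{o(n)}$ directions $v\pm z$, $z\in\mathcal N$. By polarization, $\Pi'\Sigma v$ has objective value at most $\eta_0$ in the definition of $b(v)$. The net property then gives $\|b(v)-\Pi'\Sigma v\|\le3\eta_0$. By (H4), $(\Pi-\Pi')v$ is within $o(1)$ of $(\Pi-\Pi')\Sigma v$.

*The part outside $\mathcal V$.* Gaussian integration by parts gives

$$
\mathbb E\widehat\Phi(t)=\mathrm it\,\phi(t)(I-\Pi)\Sigma v+e^{-t^2\sigma^2/2}\,\frac1m\sum_j(I-\Pi)a_je^{\mathrm it\langle v,a_j\rangle}.
$$

By (H2) and (H3), the last average has norm at most $B_0=\sqrt p/\delta^2$.

The summands of $m\langle w,\widehat\Phi(t)\rangle$ are independent, with sub-Gaussian norms $O(1+|\langle w,(I-\Pi)a_j\rangle|)$. By (H3), the squares of these norms sum to $O(n)$. So w.o.p. both $\langle w,\widehat\Phi(t)\rangle$ and $\hat\phi(t)$ lie within any prescribed constant of their means. Hence, w.o.p. on the grid,

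$$
\big|\langle w,\widehat\Phi(t)-\mathrm it\,\hat\phi(t)(I-\Pi)\Sigma v\rangle\big|\le(1+B_0)e^{-t^2\sigma^2/2}.
$$

Divide by $\hat t\,|\hat\phi(\hat t)|$ and use (3). The first term of (1) has error at most $(1+B_0)/(\kappa_0t_0)$ in direction $w$. A large $t_0$ makes the total error at most $\eta$.

Finally, $\|\widehat\Phi(t)\|\le\|(I-\Pi)\widetilde X_{T_q}\|/\sqrt m=O(1)$ w.o.p., and $|\hat\phi(\hat t)|\ge\kappa_0e^{-Q^2t_0^2/(2\delta)}$. This gives the norm bound. ∎

**Proposition A.4.** There are a degree $p$, base frequencies and a number $n_0$, all depending only on $\delta$, with the following property. Under (H1)–(H4), for $n\ge n_0$, with probability at least $1-e^{-n^{0.99}}$,

$$\|\widehat M_s-\Pi'h_s(\Sigma)\Pi'\|\le\delta\quad\text{for every grid point }s.\tag{4}$$

*Proof.* Choose $p$ and the $c_{sq}$ by the Weierstrass theorem. Use Lemma A.3 on batch $j$ with accuracy $\eta_j$, and call its norm bound $C_j$. For $z\in\mathcal N$,

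$$
\langle z,v_q\rangle-z^\top\Sigma^qz=\sum_{j=1}^q\big\langle\Sigma^{q-j}z,\ \mathcal G_j(v_{j-1})-\Sigma v_{j-1}\big\rangle .
$$

The vector $\Sigma^{q-j}z$ is deterministic, and $v_{j-1}$ is independent of batch $j$. So w.o.p. the $j$-th term is at most $\delta^{-p}\eta_jC_1\cdots C_{j-1}$ in absolute value.

Choose $\eta_1,\dots,\eta_p$ in this order, so small that $\sum_qc_{sq}\langle z,v_q\rangle$ is within $\delta/4$ of $z^\top h_s(\Sigma)z$ for all $s$. A union bound makes this simultaneous over $\mathcal N$. By minimality, the quadratic form of $\widehat M_s-\Pi'h_s(\Sigma)\Pi'$ is at most $\delta/2$ in absolute value on the $1/4$-net. Its operator norm is therefore at most $\delta$. ∎

### A.3 Screening and splitting

The set $T$ depends on $X$. We show that it has few possible values.

**Lemma A.5.** Let $\pi=(1-\epsilon)/k$. W.h.p. over $(\mathcal L,\theta)$, there is a family $\mathcal T$ of at most $2^{n^{0.96}}$ sets, not depending on $X$, that contains $T$ w.h.p. Every $T\in\mathcal T$ satisfies:

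1. $|T|\ge(1-\epsilon-o(1))n$, and at least $\pi n$ columns of $A_T$ coincide.
2. $\sigma_{\lfloor K/2\rfloor}(A_T)=O(n^{0.4})$.
3. W.h.p. over the split, $|T_0|\ge(1-2\delta)|T|$, condition (H2) holds, and
$$A_TA_T^\top\preceq2A_{T_0}A_{T_0}^\top+nI.\tag{5}$$

*Proof.* Gaussian and chi-square tails give, w.h.p. for all $j\ne l$,

$$
\big|\|\tilde x_j-\tilde x_l\|^2-2\operatorname{tr}\Sigma-\|a_j-a_l\|^2\big|\le(\sqrt n+\|a_j-a_l\|)\log n .
$$

Two shifts coincide, so the minimum in Step 1 is $2\operatorname{tr}\Sigma+O(\sqrt n\log n)$. Consequently

$$
\{j:\|a_j-a_l\|^2\le\theta-n^{0.55}\}\subset N_l\subset\{j:\|a_j-a_l\|^2\le\theta+n^{0.55}\}.\tag{6}
$$

Let $\mathcal T$ consist of the outputs of Step 1 for all families $(N_l)$ obeying (6). Averaged over $\theta$, the number of pairs $(j,l)$ left undecided by (6) is $O(n^{0.95}\log n)$. It is thus at most $n^{0.96}$ w.h.p., which bounds $|\mathcal T|$.

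W.h.p., each of the $k$ clusters that has size at least $n/\sqrt{\log n}$ meets $\mathcal L$. Such a cluster lies in every $T\in\mathcal T$. This proves part 1.

Each $a_j$ with $j\in T$ is within squared distance $3n^{0.6}$ of some $a_l$ with $l\in\mathcal L$. So $A_T$ is within squared Frobenius distance $3n^{1.6}$ of a matrix of rank at most $\lceil\log n\rceil$. This proves part 2 for $K=\lfloor n^{0.8}\rfloor$. If $\epsilon=0$, then $A_T$ has rank at most $k$ and part 2 is immediate for either choice of $K$.

For part 3, put $B=A_TA_T^\top+nI$. Each $j\in T$ lies in some $N_l\subset T$ with $|N_l|\ge\sqrt n$. The mean $\bar a$ of the shifts in $N_l$ equals $A_Tw$ with $\|w\|^2\le n^{-1/2}$, so $\bar a^\top B^{-1}\bar a\le n^{-1/2}$. Also $\|a_j-\bar a\|^2\le12n^{0.6}$. Hence $a_j^\top B^{-1}a_j=O(n^{-0.4})$.

The sum $\sum_{j\in T\setminus T_0}B^{-1/2}a_ja_j^\top B^{-1/2}$ has mean at most $\delta I$. By Fact C.3 its norm is at most $1/2$ w.h.p., which is (5). The other claims follow from binomial tails, since $\delta\to0$ and $p/\delta^2\le\log n$. ∎

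### A.4 Reduction for a white bulk

**Lemma A.6.** If all $\tau_j=1$, then w.h.p. the reduction gives $\|(\Pi-\Pi')u_i\|\le(\log n)^{-0.02}$ for all $i\le r$.

*Proof.* W.h.p. at least a fraction $\pi^2/2$ of the pairs in each group have equal shifts. Condition on the pairing and on the current subspace, which has dimension $J$ and projection $P$.

Write $\xi=\zeta+\mu$, where $\zeta\sim\mathcal N(0,I_J)$ is independent of $\mu$, and $\mu$ contains the spikes and the shift. For a unit vector $z$, Gaussian integration by parts in $\zeta$ gives

$$
\mathbb E\,\omega^2(\langle z,\xi\rangle^2-1)=\mathbb E\big[\omega^2\langle z,\mu\rangle^2+4\omega\langle z,\mu\rangle\partial_z\omega+\partial_z^2(\omega^2)\big]\ge\tfrac12\mathbb E\,\omega^2\langle z,\mu\rangle^2-CJ^{-0.2}.
$$

Here we used $\|\nabla\omega\|^2+\|\nabla^2(\omega^2)\|=O(J^{-0.2})$.

For a pair with equal shifts, $\mu$ is centered Gaussian with covariance $P(\Sigma-I)P$, and $\mathbb P(\omega\ne1)\to0$. By Cauchy–Schwarz, $\mathbb E\,\omega^2\langle z,\mu\rangle^2\ge\frac12\mathbb E\langle z,\mu\rangle^2$ for such a pair. Therefore

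$$\mathbb E\widehat W\succeq(\pi^2/8)P(\Sigma-I)P-CJ^{-0.2}I.$$

Apply the lower tail in Fact C.3 to the average of $\omega^2\xi\xi^\top+I$, normalized by its mean, and Hoeffding's inequality to the average of $\omega^2$. We have $\omega^2\|\xi\|^2\le3J$ and $n^{0.99}/J^{1.2}\ge n^{0.03}$. So, except with probability $e^{-\Omega(n^{0.03})}$,

$$\widehat W\succeq(1-J^{-0.1})\,\mathbb E\widehat W-3J^{-0.1}I.$$

It follows that

$$\widehat W+C'J^{-0.1}I\succeq(\pi^2/16)P(\Sigma-I)P\succeq0.$$

The left side has trace $O(J^{0.9})$, because $\operatorname{tr}\widehat W\le2J^{0.6}$. Its eigenvalues on the discarded subspace are therefore $O(J^{-0.05})$. So this round removes $O(J^{-0.05})$ from $\|Pu_i\|^2$. There are $O(\log\log n)$ rounds, each with $J>\log n$. ∎

### A.5 Completing the proof

Reserving $o(n)$ samples changes $\epsilon$ by $o(1)$ and affects none of the arguments above. Condition on the reserved indices, on $\mathcal L$ and $\theta$, and on split labels drawn in advance for all indices.

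Fix $T\in\mathcal T$ for which the conclusions of Lemma A.5(3) hold. Proposition A.2 applies to $\widetilde X_{T_0}$. It holds along every sequence of instances, and hence uniformly in $(O,A,T)$. Together with (5), it gives (H3) for large $n$.

For fixed $T$, the batches are independent of $(\Pi,\Pi')$. So, except with probability $2e^{-n^{0.99}}$, the conclusions of Proposition A.2 hold and (H4) implies (4). Since $|\mathcal T|\le2^{n^{0.96}}$, w.h.p. this is true for all such $T$ at once.

The realized $T$ is independent of the split labels, so it satisfies Lemma A.5(3) w.h.p. The realized $\Pi$ is independent of the reserved samples, so Lemma A.6 gives (H4) w.h.p. when the reduction is used. Otherwise (H4) is trivial. Hence, w.h.p., (4) holds and

$$\|\Pi'u_i\|^2\ge g_\gamma(\lambda_i)-o(1)\qquad(i\le r).$$

Now consider the scan. By (4), a grid point can be selected only if it is at distance less than $\delta$ from an eigenvalue of $\Sigma$. If $\lambda_i>s_\gamma$, the grid point nearest $\lambda_i$ passes the test, since there $h_s(\lambda_i)\ge1/2$ and $g_\gamma(\lambda_i)>0$. The jump by $2\delta$ prevents a spike from being selected twice. So the $i$-th output satisfies $|\hat\lambda_i-\lambda_i|<\delta$.

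At that point, $\widehat M_s$ is within $\delta$ of the rank-one matrix $h_s(\lambda_i)\Pi'u_iu_i^\top\Pi'$, whose norm is at least $\sqrt\delta-\delta$. Thus $\hat u_i$ makes an angle $O(\sqrt\delta)$ with the line through $\Pi'u_i$. It follows that $\langle\hat u_i,u_i\rangle^2=\|\Pi'u_i\|^2-o(1)$. ∎

## B Proof of Theorem 3.5

We first analyze Gaussian shifts and then replace them by shifts with $k$ values. The replacement costs relative entropy of order $n$, so we need exponentially small error probabilities. The next lemma provides them. Its proof uses Krein's spectral shift function.

**Lemma B.1.** Let $S$ have Haar-distributed eigenvectors and deterministic eigenvalues, all at least $\tau>0$. Let $e$ be one of the eigenvectors, and let $\widehat S$ be the sample covariance of $N$ draws from $\mathcal N(0,S)$. For all $\kappa,R>0$ there is $\Delta=\Delta(\kappa,R,\tau)>0$ with the following property.

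Partition $[0,R]$ into intervals $\mathcal I$ of length at most $\Delta$, and let $\Pi_{\mathcal I}$ be the corresponding spectral projections of $\widehat S$. Suppose $\|\widehat S\|\le R$. Conditionally on the data and on all norms $\|\Pi_{\mathcal I}e\|$, the law of $(\Pi_{\mathcal I}e)_{\mathcal I}$ has density at most $e^{\kappa N}$ with respect to the product of the uniform laws on the corresponding spheres.

*Proof.* Let $s$ be the eigenvalue of $e$, and let $D'$ be the diagonal matrix of the other eigenvalues. Let $\mu(e)\in\mathbb R^{d-1}$ list, in decreasing order, the eigenvalues of $\widehat S$ compressed to $e^\perp$. The posterior density of $e$ on the unit sphere is proportional to

$$
\exp\Big(-\frac N{2s}e^\top\widehat Se+\Lambda(\mu(e))\Big),\qquad
\Lambda(\mu)=\log\mathbb E_U\exp\Big(-\frac N2\operatorname{tr}\big(UD'^{-1}U^\top\operatorname{diag}\mu\big)\Big),
$$

with $U$ Haar orthogonal. It suffices to show that the exponent differs by at most $\kappa N$ between any $e,e'$ with the same norms $\|\Pi_{\mathcal I}\,\cdot\|$. For such a pair,

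$$|e^\top\widehat S^{\,l}e-e'^\top\widehat S^{\,l}e'|\le lR^{l-1}\Delta\qquad(l\ge1).\tag{7}$$

This controls the first term of the exponent.

The function $\Lambda$ is convex and symmetric, with $|\partial_j\Lambda|\le N/(2\tau)$. Its partial derivatives are therefore ordered like its arguments. Write $\mu=\mu(e)$ and $\mu'=\mu(e')$, and let $\hat s_1\ge\dots\ge\hat s_d$ be the eigenvalues of $\widehat S$. By interlacing, $\mu_j,\mu'_j\in[\hat s_{j+1},\hat s_j]$. Hence

$$\Xi(x)=\sum_j\big(1_{x<\mu_j}-1_{x<\mu_j'}\big)$$

satisfies $|\Xi|\le1$. Convexity gives

$$
\Lambda(\mu)-\Lambda(\mu')\le\sum_j\partial_j\Lambda(\mu)(\mu_j-\mu_j')=N\int_0^R\Gamma(x)\,\Xi(x)\,dx,
$$

where $\Gamma=\partial_j\Lambda(\mu)/N$ on $[\hat s_{j+1},\hat s_j)$. Extended by constants, $\Gamma$ is monotone and bounded by $1/(2\tau)$.

Such functions form a compact subset of $L^1[0,R]$. So $\Gamma$ is within $\kappa/3$ in $L^1$ of one of finitely many polynomials that depend only on $(\kappa,R,\tau)$. For a monomial,

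$$
\int_0^R qx^{q-1}\Xi(x)\,dx=\operatorname{tr}\big[((I-ee^\top)\widehat S)^q\big]-\operatorname{tr}\big[((I-e'e'^\top)\widehat S)^q\big].
$$

Each trace equals $\operatorname{tr}\widehat S^{\,q}$ plus a universal polynomial in the first $q$ moments appearing in (7). The difference is thus $O_{q,R}(\Delta)$. Take $\Delta$ small, and exchange $e$ and $e'$ for the reverse inequality. ∎

We now prove the theorem. Write $u=u_i$ and $\lambda=\lambda_i$, and let $\hat u$ be any sequence of estimators. It suffices to bound the average overlap under a prior on $(O,A)$.

**Step 1: Erase the unrestricted samples.** Shift $\lfloor\epsilon n\rfloor$ columns by independent $\mathcal N(0,t^2I)$ vectors. As $t\to\infty$ with $n$ fixed, the total variation distance between these columns and independent $\mathcal N(0,t^2I)$ vectors tends to zero, uniformly in $O$. They can therefore be absorbed into the estimator's randomness. There remain $N=n-\lfloor\epsilon n\rfloor$ samples, with $d/N\to\gamma$. Let $\widehat S$ be their sample covariance.

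**Step 2: Split the spike.** Choose $\tau_+<s_2<\lambda<s_1<\infty$ and positive weights $p_1+p_2=1$ with

$$\frac{p_1}{s_1-\tau_-}+\frac{p_2}{s_2-\tau_-}=\frac1{\lambda-\tau_-}.$$

With $q=(\sqrt{p_1},\sqrt{p_2})^\top$, this identity makes the matrix

$$\operatorname{diag}(s_1,s_2)-\tau_-I-(\lambda-\tau_-)qq^\top$$

positive semidefinite and singular. In the basis $(q,q^\perp)$ it is therefore the outer product of some vector $(\alpha,\beta)$ with itself.

Let $O$ be Haar, and put $w=\alpha u+\beta u_d$ and $S=\Sigma+ww^\top$. Then $S$ has deterministic eigenvalues and Haar eigenvectors. Two of these, $e_1$ and $e_2$, span the plane of $u$ and $u_d$. Their eigenvalues tend to $s_1$ and $s_2$, and $\langle u,e_j\rangle^2\to p_j$.

Shift sample $j$ by $\xi_jw$, with i.i.d. scalars $\xi_j$. We use two laws for these scalars.

- Under $\mathbb P_\infty$, $\xi_j\sim\mathcal N(0,1)$, so the samples are $\mathcal N(0,S)$.
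- Under $\mathbb P_k$, $\xi_j$ has at most $k$ values, second moment one, and squared Wasserstein-2 distance $\varrho_k\to0$ from $\mathcal N(0,1)$.

The second prior is supported on admissible shifts. Coupling the scalars and using joint convexity of relative entropy gives, for the joint laws of $O$ and the data,

$$\mathrm{KL}(\mathbb P_k\|\mathbb P_\infty)\le\tfrac12N\varrho_k\,w^\top\Sigma^{-1}w\le CN\varrho_k.$$

**Step 3: Choose spectral windows.** Fix $\eta>0$. By Lemma C.2 there is $L$ such that

$$F_\gamma(E)\le2/L\quad\Longrightarrow\quad\rho_{s_j}(E)\le f_\gamma(s_j)+\eta\qquad(j=1,2).$$

Put $\kappa=\gamma\eta^2/(8L)$. Choose $R$, independent of $k$, such that $\|\widehat S\|<R-1$ w.h.p. under $\mathbb P_k$. Take a finite partition as in Lemma B.1 whose nonzero endpoints are not atoms of $F_\gamma$, $\rho_{s_1}$ or $\rho_{s_2}$.

Call $\mathcal I$ *flat* if $\rho_{s_1}(\mathcal I)+\rho_{s_2}(\mathcal I)<LF_\gamma(\mathcal I)$. The union $E$ of the other intervals has $F_\gamma(E)\le2/L$.

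Under $\mathbb P_k$ the shift matrix has rank at most one, and $N^{-1}\sum_j\xi_j^2\to1$. So the empirical spectral distribution of $\widehat S$ tends to $F_\gamma$, and Lemma A.1 applies conditionally on $O$ and the $\xi_j$. Therefore, w.h.p. under $\mathbb P_k$:

- **(a)** $\|\Pi_{\mathcal I}e_j\|^2\le L\operatorname{rank}(\Pi_{\mathcal I})/d$ for all flat $\mathcal I$ and $j=1,2$.
- **(b)** $\|\Pi_Eu\|^2\le p_1f_\gamma(s_1)+p_2f_\gamma(s_2)+2\eta$.

**Step 4: No estimator can use the flat windows.** Let $\mathcal B_j$ be the event that $\|\widehat S\|\le R$, that (a) holds for $e_j$, and that $|\langle\hat u,(I-\Pi_E)e_j\rangle|>\eta$.

A coordinate of a uniform unit vector in $\mathbb R^m$ is sub-Gaussian with variance proxy $1/m$. Under the product law of Lemma B.1, and given (a), the inner product above therefore has variance proxy

$$
\sum_{\mathcal I\text{ flat},\ \Pi_{\mathcal I}\neq0}\frac{\|\Pi_{\mathcal I}\hat u\|^2\,\|\Pi_{\mathcal I}e_j\|^2}{\operatorname{rank}\Pi_{\mathcal I}}\le\frac Ld .
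$$

Thus, for large $n$,

$$\mathbb P_\infty(\mathcal B_j)\le2\exp\big(\kappa N-d\eta^2/(2L)\big)\le e^{-\kappa N}.$$

The data-processing inequality gives

$$
\mathbb P_k(\mathcal B_j)\le\frac{\mathrm{KL}(\mathbb P_k\|\mathbb P_\infty)+\log2}{\log(1/\mathbb P_\infty(\mathcal B_j))}\le\frac{C\varrho_k}\kappa+o(1).
$$

**Step 5: Conclude.** On the events of Step 3 and outside $\mathcal B_1\cup\mathcal B_2$, we have $|\langle\hat u,u\rangle|\le\|\Pi_Eu\|+2\eta$. By (b),

$$
\limsup_n\mathcal M_{n,i}(k,\epsilon)\le p_1f_\gamma(s_1)+p_2f_\gamma(s_2)+O(\eta)+2C\varrho_k/\kappa .
$$

The left side is nonincreasing in $k$. Let $k\to\infty$ and then $\eta\to0$.

If $g_\gamma(\lambda)<f_\gamma(\lambda)$, use the two-point description after Definition 3.3. It shows that $p_1f_\gamma(s_1)+p_2f_\gamma(s_2)$ can be made arbitrarily close to $g_\gamma(\lambda)$, with $s_2\ge s_\gamma$ and $s_1$ finite. This proves the second bound of the theorem in that case.

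Finally, repeat Steps 3 to 5 with $w=0$ and the single eigenvector $e_1=u$. No change of measure is needed, and we obtain $\limsup_n\mathcal M_{n,i}(k,\epsilon)\le f_\gamma(\lambda)$ for every $k$. This is the first bound. It also gives the second when $g_\gamma(\lambda)=f_\gamma(\lambda)$. ∎

## C Mathematical Tools

Let $X$ have $N$ i.i.d. $\mathcal N(0,\Sigma)$ columns, with $d/N\to y\ge c$. Let $F_y$ be the limiting spectral distribution of $XX^\top/N$. Let $\underline m(z)=\int(t-z)^{-1}d\underline F(t)$, where $\underline F=yF_y+(1-y)\delta_0$. The Marčenko–Pastur equations read

$$
\psi_y\big(-1/\underline m(z)\big)=z,\qquad\int\frac{dF_y(t)}{t-z}=-\int\frac{dH(s)}{z(1+s\underline m(z))}.\tag{8}
$$

**Fact C.1.** Under Assumption 3.1:

- **(a)** (Silverstein and Choi, 1995.) The upper edge of $F_y$ is $b_y=\psi_y(s_y)$. For $s>s_y$ we have $\psi_y(s)>b_y$ and $\underline m(\psi_y(s))=-1/s$.
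- **(b)** (Bai and Silverstein, 1998.) If the spikes of $\Sigma$ are replaced by $\tau_+$, then $\|X\|^2/N\to b_y$ in probability. By Weyl's inequality, the original matrix satisfies $\sigma_{r+1}(X)^2/N\le b_y+o_p(1)$.
- **(c)** (Couillet and Liao, 2022, Theorem 2.6.) For $x>0$ let $G=(XX^\top/N+xI)^{-1}$ and $\bar G=x^{-1}(I+\underline m(-x)\Sigma)^{-1}$. For deterministic unit vectors $w$, both $w^\top(G-\bar G)w$ and $N^{-1}\operatorname{tr}\Sigma(G-\bar G)$ tend to zero in probability. This part needs only that $\|\Sigma\|$ is bounded and that the spectral distribution of $\Sigma$ tends to $H$.

Apply (c) to an eigenvector with eigenvalue $s>0$. It shows that there is a probability measure $\rho_s$ on $[0,\infty)$ with

$$
\int\frac{d\rho_s(t)}{t-z}=-\frac1{z(1+s\underline m(z))}.\tag{9}
$$

By (8), $F_y=\int\rho_s\,dH(s)$. Set $\rho_\infty=\delta_\infty$.

**Lemma C.2.** For $\tau_+<s<\infty$, the measure $\rho_s-f_y(s)\delta_{\psi_y(s)}$ is nonnegative and absolutely continuous with respect to $F_y$.

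*Proof.* Put $\zeta=-1/\underline m(z)$. By (8), $\zeta\to s$ forces $z\to\psi_y(s)$. So $|1+s\underline m(z)|$ is bounded below on the upper half-plane outside any neighborhood of $\psi_y(s)$.

The Stieltjes transform of $t\,d\rho_s(t)$ has imaginary part $s\operatorname{Im}\underline m/|1+s\underline m|^2$. Stieltjes inversion gives $\rho_s\ll F_y$ on $(0,\infty)\setminus\{\psi_y(s)\}$.

Next, $\rho_s(\{0\})=\lim_{x\downarrow0}(1+s\underline m(-x))^{-1}$ vanishes either for all $s$ or for none. So it vanishes if $F_y(\{0\})=0$.

The mass at $\psi_y(s)$ is the limit, as $z\to\psi_y(s)$ vertically, of

$$
\frac{z-\psi_y(s)}{z(1+s\underline m(z))}=\frac\zeta z\cdot\frac{\psi_y(\zeta)-\psi_y(s)}{\zeta-s}.
$$

If this limit is positive, then $\zeta\to s$. The limit then equals $s\psi_y'(s)/\psi_y(s)$, which requires $s>s_y$. Conversely, for $s>s_y$, Fact C.1(a) gives $\zeta\to s$. In both cases the mass is $f_y(s)$. ∎

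**Fact C.3** (Matrix Chernoff; Tropp, 2012). Let $Y$ be a sum of independent positive semidefinite $J\times J$ matrices, each of norm at most $\beta$.

- If $\mathbb EY=I$ and $0<x<1$, then $\mathbb P(\lambda_{\min}(Y)\le1-x)\le Je^{-x^2/(2\beta)}$.
- If $\|\mathbb EY\|\le\mu$ and $x\ge e\mu$, then $\mathbb P(\|Y\|\ge x)\le J(e\mu/x)^{x/\beta}$.
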